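\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PX}{\mathcal{P}(X)}
\newcommand{\RIC}{R_\alpha^{\Gamma,IC}}

\title{A short proof of duality for function-space regularized R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Birrell, Pantazis,
Dupuis, Katsoulakis and Rey-Bellet on the infimal convolution of a R\'enyi
divergence with an integral probability metric (IPM). The theorem provides a dual
variational formula, an optimal intermediate measure, and the basic properties of
the resulting divergence. We obtain the optimal measure as a solution of a system
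of affine inequalities, whose solvability follows from compactness and one
least-squares comparison with a Dirac mass. The proof invokes no duality,
separation or minimax theorem and no previously known variational formula. It
uses no signed measures, and it treats the orders $\alpha<1$ and $\alpha>1$
together, under the original hypotheses.
\end{abstract}

\section{Introduction}

R\'enyi divergences \cite{Renyi,vEH} compare two distributions through a moment
of their likelihood ratio. They are therefore infinite for mutually singular
distributions, which occur routinely in estimation and generative modeling. To
remove this obstruction, Birrell, Pantazis, Dupuis, Katsoulakis and Rey-Bellet
\cite{BPDKR} allow the second distribution to move, at a price measured by the
IPM $W^\Gamma$ of a function space $\Gamma$:
\begin{align}\label{eq:IC}
 \RIC(P\|Q)\coloneqq\inf_{\eta\in\PX}\{R_\alpha(P\|\eta)+W^\Gamma(Q,\eta)\}\,.
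\end{align}
Their main result, \cite[Theorem 3.4]{BPDKR}, turns this infimum over probability
measures into a supremum over the negative functions in $\Gamma$. The supremum is
the form that can be estimated from samples.

The original proof has four stages. It imports the R\'enyi-Donsker-Varadhan
formula from \cite{BDKRW} and converts it to convex-conjugate form. It checks
convexity and continuity of the conjugate functional. It applies
Fenchel-Rockafellar duality, which produces an infimum over signed measures.
Finally, it excludes measures of the wrong mass and, by Lusin's theorem, measures
that are not positive. In this paper we prove the whole theorem directly from the
definitions. The simplifications are the following.
\begin{itemize}
\item We give each term of \eqref{eq:IC} its own test function. An optimal $\eta$
is then a probability measure satisfying a family of affine inequalities. If
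finitely many of these had no solution, the residuals of a least-squares fit
would yield a test function that exceeds the dual supremum. This gives the dual
formula and the optimizer at once. The duality theorem, its continuity
hypothesis, and the elimination of signed measures all drop out.
\item We prove the required formula for the classical divergence with one
application of Jensen's inequality and one truncation, bypassing
R\'enyi-Donsker-Varadhan. The same test functions serve for every order and for
singular as well as absolutely continuous measures.
\item We obtain the divergence property from a single derivative of the dual
objective.
\end{itemize}

{\bf Related work.}
The statements of Theorems \ref{thm:CC} and \ref{thm:main} are due to
\cite{BPDKR}, which contains the only earlier proof of Theorem \ref{thm:main}
that we know. The same combination of Fenchel-Rockafellar duality and Lusin's
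theorem is used in \cite[Theorem A.1]{BE} to compute the convex conjugate of
$R_\alpha$. Infimal-convolution formulas for the KL and $f$-divergences appear in
\cite{LC,DM,fGamma}; the argument in \cite{LC} rests on the Fenchel-Moreau theorem
and Fan's minimax theorem \cite{Fan}. H\"older-type bounds and truncated
likelihood ratios underlie the variational formulas of \cite{ACD,BDKRW}, and our
proof of Theorem \ref{thm:CC} is a condensed form of that method. In finite
dimensions, the test function $(dP/d\eta)^\alpha$ occurs in \cite[Lemma 3]{BFT}.
Section V of that paper describes the strategy of inserting a variational formula
into a minimization and then exchanging the two optimizations.

The exchange that is implicit in our argument is an instance of Fan's theorem,
but it is simple enough to prove on the spot. The device for doing so, a sum of
squared positive parts, is classical in game theory. It goes back to Brown and
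von Neumann \cite{BvN} and Nikaid\^o \cite{Nikaido}; see also \cite{Calder}. Our
contribution is the reduction of \eqref{eq:IC} to a form in which these elementary
tools suffice.

\section{A variational representation of the classical R\'enyi divergences}

Throughout, $X$ is a compact metric space, $C(X)$ is the space of continuous real
functions on $X$, and $C_+$ is the set of strictly positive ones. The set $\PX$ of
Borel probability measures carries the weak topology, and
$\mu[f]\coloneqq\int f\,d\mu$. Beyond basic integration theory we use two textbook
facts: $\PX$ is compact \cite[Theorem II.6.4]{Par}, and $C(X)$ is dense in
$L^1(\nu)$ for every finite Borel measure $\nu$ \cite[Proposition 7.9]{Folland}.

Fix $\alpha\in(0,1)\cup(1,\infty)$ and $P\in\PX$. Given $\eta\in\PX$, let
$p,q\geq0$ be densities of $P,\eta$ with respect to $\nu=P+\eta$, chosen so that
$p+q=1$ everywhere. Put $r=p/q\in[0,\infty]$. The R\'enyi divergence is
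\begin{align}\label{eq:Renyi}
 R_\alpha(P\|\eta)=\frac{\log H}{\alpha(\alpha-1)}\,,\qquad
 H\coloneqq P[r^{\alpha-1}]\,,
\end{align}
where $\infty^{\alpha-1}$ means $0$ if $\alpha<1$ and $\infty$ if $\alpha>1$. This
is the definition used in \cite{BPDKR}: we have
$H=\int_{q>0}p^\alpha q^{1-\alpha}d\nu$, except that $H=\infty$ when $\alpha>1$
and $P\not\ll\eta$. Observe that $r>0$ $P$-a.s. and that
\begin{align}\label{eq:change}
 P[f/r]=\eta[f1_{r>0}]\qquad\text{for bounded Borel }f\geq0\,.
\end{align}
In particular $P[1/r]\leq1$. The value $-\infty$ cannot occur in \eqref{eq:Renyi},
since $H>0$ if $\alpha>1$ and $H\leq P[1+1/r]\leq 2$ if $\alpha<1$.

Set $s=(\alpha-1)/\alpha$. For Borel $h\geq0$ with $0<P[h^s]<\infty$, define a
number $\Phi(h)$ and a probability measure $P_h$ by
\begin{align}\label{eq:Phi}
 \Phi(h)\coloneqq\frac{1}{\alpha-1}\log P[h^s]+\frac{1+\log\alpha}{\alpha}\,,
 \qquad dP_h\coloneqq\frac{h^s}{P[h^s]}\,dP\,.
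\end{align}
The functional $\Phi$ is non-decreasing, because $s$ and $\alpha-1$ have the same
sign, and
\begin{align}\label{eq:scale}
 \Phi(\theta h)=\Phi(h)+\alpha^{-1}\log\theta\,,\qquad\theta>0\,.
\end{align}
Finally, let $\beta<1$, $\beta\neq0$. Then $t\mapsto t^{1/\beta}$ is convex, so
Jensen's inequality gives
\begin{align}\label{eq:Jensen}
 \beta^{-1}\log\mu[y^\beta]\leq\log\mu[y]\leq\mu[y]-1
\end{align}
for $\mu\in\PX$ and integrable $y\geq0$ with $0<\mu[y^\beta]<\infty$.

\begin{theorem}[Convex-Conjugate Formula]\label{thm:CC}
For every $\eta\in\PX$,
\begin{align}\label{eq:CC}
 R_\alpha(P\|\eta)=\sup_{h\in C_+}\{\Phi(h)-\eta[h]\}\,.
\end{align}
\end{theorem}
\begin{proof}
Call the left side $R$ and the right side $S$. To show $S\leq R$ we may assume
that $R$ is finite, i.e., $0<H<\infty$. Given $h\in C_+$, put $A=P[h^s]$ and
$y=\alpha Ah^{1/\alpha}/r$. Then
\[
 P_h[y^{1-\alpha}]=(\alpha A)^{1-\alpha}H/A\,,\qquad
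 P_h[y]=\alpha P[h/r]\leq\alpha\eta[h]\,.
\]
Hence \eqref{eq:Jensen} with $\beta=1-\alpha$ gives
\[
 \alpha\Phi(h)-1-\alpha R=\frac{1}{1-\alpha}\log P_h[y^{1-\alpha}]
 \leq\alpha\eta[h]-1\,,
\]
that is, $\Phi(h)-\eta[h]\leq R$.

To show $S\geq R$, put $r_n=\min\{r,n\}$ and $H_n=P[r_n^{\alpha-1}]$ for $n\geq1$.
Then $0<H_n<\infty$ and $H_n\to H$, by monotone convergence if $\alpha>1$ and by
the domination $r_n^{\alpha-1}\leq1+1/r$ if $\alpha<1$. By \eqref{eq:change} and
\eqref{eq:scale}, the bounded function $f=r_n^\alpha/(\alpha H_n)$ satisfies
\[
 \eta[f]=P[f/r]\leq\frac1\alpha\,,\qquad
 \Phi(f)=\frac{\log H_n}{\alpha(\alpha-1)}+\frac1\alpha\,.
\]
By density, choose continuous $f_j\to f$ $\nu$-a.e., and clip them to
$[0,\sup f]$. For $\epsilon>0$ we have $f_j+\epsilon\in C_+$. Bounded convergence
as $j\to\infty$ and monotonicity of $\Phi$ therefore give
\[
 S\geq\Phi(f+\epsilon)-\eta[f+\epsilon]
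 \geq\frac{\log H_n}{\alpha(\alpha-1)}-\epsilon\,.
\]
Let $\epsilon\to0$ and $n\to\infty$.
\end{proof}

\section{Equality of the primal and dual formulations}

We now turn to the regularized divergences, using the terminology of \cite{BPDKR}.

\begin{definition}
A set $\Gamma\subset C(X)$ is {\bf admissible} if it is convex and every constant
function belongs to it. Its {\bf IPM} is
$W^\Gamma(Q,\eta)\coloneqq\sup_{g\in\Gamma}\{Q[g]-\eta[g]\}$, and $\RIC$ is given by
\eqref{eq:IC}. An admissible $\Gamma$ is {\bf strictly admissible} if some
$\Psi\subset C(X)$ has the following two properties: measures in $\PX$ that give
the same integral to every $\psi\in\Psi$ are equal, and each $\psi\in\Psi$
satisfies $c\pm\epsilon\psi\in\Gamma$ for some $c\in\mathbb{R}$, $\epsilon>0$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.4]{BPDKR}}]\label{thm:main}
For admissible $\Gamma\subset C(X)$, $P,Q\in\PX$ and
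$\alpha\in(0,1)\cup(1,\infty)$, the following hold.
\begin{enumerate}
\item The divergence has the dual representation
\begin{align}\label{eq:dual}
 \RIC(P\|Q)=\sup_{g\in\Gamma:g<0}\left\{\int g\,dQ
 +\frac{1}{\alpha-1}\log\int|g|^{(\alpha-1)/\alpha}dP\right\}
 +\frac{1+\log\alpha}{\alpha}\,.
\end{align}
\item Some $\eta_*\in\PX$ attains the infimum in \eqref{eq:IC}.
\item $\RIC(P\|Q)$ is a convex function of $Q$, and of the pair $(P,Q)$ when
$\alpha<1$.
\item $\RIC$ is lower semicontinuous on $\PX\times\PX$.
\item $\RIC(P\|Q)\geq0$ and $\RIC(P\|P)=0$.
\item $\RIC(P\|Q)\leq\min\{R_\alpha(P\|Q),W^\Gamma(Q,P)\}$.
\item For strictly admissible $\Gamma$, $\RIC(P\|Q)=0$ if and only if $P=Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Parts 1 and 2.}
Write $J(g)=Q[g]+\Phi(-g)$ for continuous $g<0$. The right side of
\eqref{eq:dual} is $V\coloneqq\sup_{g\in\Gamma:g<0}J(g)$, and
$V\geq J(-1/\alpha)=0$. Although $\Gamma$ need not be closed under adding
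constants, we have
\begin{align}\label{eq:shift}
 J(g-c)\leq V\qquad\text{for all }g\in\Gamma,\ c>\max g\,.
\end{align}
Indeed, for $0<\theta<1$ the negative function $\theta(g-c)$ is a convex
combination of $g$ and a constant. Thus $J(\theta(g-c))\leq V$, and we let
$\theta\to1$ using \eqref{eq:scale}.

For $g\in\Gamma$ and $h\in C_+$ define a continuous affine function on $\PX$ by
\[
 \ell_{g,h}(\eta)\coloneqq\Phi(h)+Q[g]-\eta[g+h]\,.
\]
Theorem \ref{thm:CC} gives, for every $\eta\in\PX$,
\begin{align}\label{eq:weak}
 R_\alpha(P\|\eta)+W^\Gamma(Q,\eta)
 =\sup_{g\in\Gamma,\,h\in C_+}\ell_{g,h}(\eta)\geq V\,,
\end{align}
where the inequality holds because $\ell_{g,-g}\equiv J(g)$ when $g<0$. Both parts
will follow once we find $\eta_*\in\PX$ with $\ell_{g,h}(\eta_*)\leq V$ for all
$g,h$. We may assume $V<\infty$. Since $\PX$ is compact, it suffices to satisfy
any finitely many of these closed conditions, say those for
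$\ell_i=\ell_{g_i,h_i}$, $1\leq i\leq m$.

Let $\eta$ minimize $\sum_i(\ell_i(\eta)-V)_+^2$ over $\PX$, where
$a_+=\max\{a,0\}$, and suppose that the minimum is positive. Normalize the
residuals $(\ell_i(\eta)-V)_+$ to weights $t_i\geq0$ with sum one, and put
\[
 g=\sum_it_ig_i\in\Gamma\,,\qquad h=\sum_it_ih_i\in C_+\,.
\]
Let $g+h$ attain its maximum $c$ at $x\in X$, so that $c-g\geq h>0$. Along the
segment from $\eta$ to $\delta_x$, the sum of squares has non-negative derivative
at $\eta$. This says that $\sum_it_i(\ell_i(\delta_x)-\ell_i(\eta))\geq0$.
Moreover, $t_i>0$ only if $\ell_i(\eta)>V$. Since $\Phi$ is concave (Lemma
\ref{lem:concave} below) and non-decreasing, we obtain
\begin{align}\label{eq:chain}
 V<\sum_it_i\ell_i(\eta)\leq\sum_it_i\ell_i(\delta_x)
 \leq\Phi(h)+Q[g]-c\leq\Phi(c-g)+Q[g-c]=J(g-c)\,.
\end{align}
This contradicts \eqref{eq:shift}. Hence the minimum is zero and $\eta$ satisfies
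all $m$ conditions.

{\bf Parts 3 and 4.}
For fixed $g<0$ in $\Gamma$, both $g$ and $|g|^s>0$ are continuous. The expression
in braces in \eqref{eq:dual} is therefore continuous in $(P,Q)$. It is affine in
$Q$, and it is jointly convex when $\alpha<1$ because $-\log$ is convex. Suprema
preserve convexity and lower semicontinuity.

{\bf Parts 5 and 6.}
Taking $\eta=Q$ and $\eta=P$ in \eqref{eq:IC} gives part 6. Together with $V\geq0$
and $W^\Gamma(P,P)=0$, this gives part 5.

{\bf Part 7.}
One direction is contained in part 5. For the other, suppose $V=0$. Take
$g\in\Gamma$ and put $u=\alpha g+1$. For small $t\geq0$ the function
$g_t=tg-(1-t)/\alpha=-(1-tu)/\alpha$ is negative and lies in $\Gamma$, so
\[
 J(g_t)=\frac{t}{\alpha}Q[u]+\frac{1}{\alpha-1}\log P[(1-tu)^s]\leq0\,,
\]
with equality at $t=0$. The derivative there, $(Q[u]-P[u])/\alpha=Q[g]-P[g]$, is
therefore at most zero. Choosing $g=c\pm\epsilon\psi$ shows that $Q[\psi]=P[\psi]$
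for every $\psi\in\Psi$, and so $P=Q$.
\end{proof}

\section{Proofs}

It remains to verify the concavity used in \eqref{eq:chain}. This is a form of the
classical reverse Minkowski inequality, and it too follows from \eqref{eq:Jensen}.

\begin{lemma}\label{lem:concave}
$\Phi$ is concave on $C_+$.
\end{lemma}
\begin{proof}
Let $h=\sum_it_ih_i$ be a convex combination of functions in $C_+$. By
\eqref{eq:Jensen} with $\beta=s$,
\[
 \alpha\big(\Phi(h_i)-\Phi(h)\big)=s^{-1}\log P_h[(h_i/h)^s]\leq P_h[h_i/h]-1\,.
\]
Multiply by $t_i$ and sum over $i$. The right side sums to zero.
\end{proof}

\subsection{Remarks on the scope of the argument}

The proof of parts 1 and 2 uses only that $\Phi$ is real-valued, non-decreasing and
concave on $C_+$. (The limit $\theta\to1$ is then justified because a concave
function on $(0,\infty)$ is continuous.) For any such $\Phi$ and any admissible
$\Gamma$, it shows that
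\[
 \min_{\eta\in\PX}\Big\{\sup_{h\in C_+}\{\Phi(h)-\eta[h]\}+W^\Gamma(Q,\eta)\Big\}
 =\sup_{g\in\Gamma:g<0}\{Q[g]+\Phi(-g)\}\,.
\]
The choices $\Phi(h)=P[\log h]+1$ and $\Phi(h)=\log P[h]+1$ give the duality steps
needed for the limits $\alpha\to1^-$ and $\alpha\to\infty$ in
\cite[Theorems 4.2 and 4.5]{BPDKR}. In that paper each of these steps requires a
further application of Fenchel-Rockafellar duality and Lusin's theorem.

\end{document}
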